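# Uncomputability of Multi-item Profit Maximization: Deterministic Auctions for Two Additive Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic, dominant-strategy auctions for multiple items. Automated mechanism design searches for such auctions within parameterized classes, in the hope that richer classes, more samples, and more time will bring profit arbitrarily close to optimal. We prove that this is impossible. For two independent additive buyers and a fixed number of items, no algorithm can approximate the optimal profit to within some constant factor greater than one, whatever its running time and even when it knows the distribution exactly. The hard distributions are finite mixtures of discounted sums of i.i.d. rational vectors. We also give a single distribution on which every semi-algebraic auction, with any number of pieces and parameters, loses a constant fraction of the optimal profit. The proof uses incentive constraints to implement a self-correcting linear test for the halting problem.

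## 1 Introduction

A seller who has one item and faces independent buyers can maximize profit with a deterministic auction in which truthful bidding is a dominant strategy [Myerson, 1981]. For several items, no description of the best such auction is known. *Automated mechanism design* proposes to find it by computation [Conitzer and Sandholm, 2002].

When values are continuous, the usual method is to choose a parameterized class of truthful auctions and tune the parameters on samples [Sandholm and Likhodedov, 2015]. This incurs two errors. The first comes from using samples in place of the distribution. Balcan, Sandholm, and Vitercik [2017] bound it for classes whose profit is piecewise linear in the parameters, and they show how to choose among nested classes. The second comes from the class itself, which, as they point out, need not contain a nearly optimal auction.

One might expect the second error to be a matter of resources: enlarge the class, draw more samples, and wait. This leads to the question we study.

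*Given the distribution over buyers' values and unlimited time, can an algorithm get arbitrarily close to the profit of the best deterministic truthful auction?*

We show that it cannot.

### 1.1 Our contributions

**Optimal profit is uncomputable, even approximately.** There are constants $m$, $R$, and $\epsilon>0$ for which it is undecidable whether the optimal profit from selling $m$ items to two independent additive buyers is at least $R$ or at most $R-\epsilon$ (Theorem 3.5). The input is a finite list of rational numbers. In the hard instances, the marginal distribution of every value is a finite mixture of point masses and uniform distributions on intervals. Table 1 shows that neighboring problems are solvable on the same inputs.

**Parameterized classes do not approach the optimum.** On one fixed distribution, every deterministic truthful auction with semi-algebraic payments falls short of optimal by $\epsilon$ (Corollary 6.2). This covers item pricing, affine maximizers, menus computed by ReLU networks, and any finite semi-algebraic case distinction among them. Moreover, no procedure that produces valid profit guarantees converges to the optimum on all inputs (Corollary 6.1).

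**A general reduction from functional equations to auctions.** We show how to make nearly optimal profit depend on the exact solvability of linear equations in unknown monotone functions. The main obstacle is that the seller can give up on a small set of bids at little cost. This lets him skip some equations and introduce slack into the others. We construct equations that withstand both.

| Mechanisms | Distribution | Optimal profit is computable |
|---|---|---|
| Randomized, Bayesian truthful | Self-similar | To any accuracy (Section 7) |
| Deterministic truthful | Finite support | Exactly (Section 7) |
| Deterministic truthful, one buyer | Self-similar | To any accuracy (Proposition 6.3) |
| Deterministic truthful | Self-similar | Within any factor above 2 (Proposition 6.3) |
| Deterministic truthful | Self-similar | **Not within some constant factor above 1** (Theorem 3.5) |

*Table 1: There are two independent additive buyers unless noted. Self-similar distributions are defined in Section 2.*

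### 1.2 Related research

#### 1.2.1 Sample-based mechanism design

Morgenstern and Roughgarden [2016] and Balcan et al. [2017] bound the sample complexity of structured classes. Dughmi et al. [2014] prove exponential lower bounds when a buyer's values are correlated. Gonczarowski and Weinberg [2018] learn nearly optimal, approximately truthful auctions for product distributions. Neural networks provide richer classes [Dütting et al., 2019], some of them exactly truthful [Wang et al., 2024].

#### 1.2.2 Complexity of optimal mechanisms

Optimal deterministic design over finite type spaces is NP-hard [Conitzer and Sandholm, 2002, 2004; Papadimitriou and Pierrakos, 2011]. For one additive buyer with a product distribution, exact optimization is #P-hard [Daskalakis et al., 2014; Chen et al., 2018]. Liu et al. [2026] study exact dominant-strategy optimization with i.i.d. values. We know of no earlier uncomputability result for optimal auction profit.

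#### 1.2.3 Origins of the techniques

Deriving functional equations from truthfulness is the method behind the characterizations of Roberts [1979], Lavi et al. [2003], Dobzinski and Sundararajan [2008], and Christodoulou et al. [2008]. We use it to impose equations of our own choosing.

Our encoding of a computation by bilinear forms adapts self-correction [Blum et al., 1993] and the Hadamard-code proof system of Arora et al. [1998]. The digit-swapping identity we use is of the kind studied in direct-sum testing [Dinur and Golubev, 2019]. Alternating computation with error correction goes back to von Neumann [1956].

## 2 Preliminaries and notation

A seller has one unit of each of $m$ items and no production costs. Buyer $j\in\{1,2\}$ has values $v_j\in\mathbb R_{\ge0}^m$ and values a bundle at the sum of its items' values. The pair $(v_1,v_2)$ is drawn from $\mathcal D=\mathcal D_1\times\mathcal D_2$.

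A *mechanism* is a Borel map from pairs of bids in $\mathbb R_{\ge 0}^m$ to two disjoint bundles and two payments. It is *truthful* if, whatever the other bid, bidding one's values maximizes one's utility and makes it non-negative. We write $\mathrm{profit}_{\mathcal D}(M)$ for the expected total payment and $\mathrm{OPT}(\mathcal D)$ for its supremum over truthful mechanisms. Randomizing over truthful mechanisms does not increase this supremum.

We use the taxation principle throughout. Once the other bid is fixed, a buyer faces a *menu* with one price per attainable bundle and receives a bundle of maximum utility.

**Definition 2.1.** A distribution is *self-similar* if it is a finite mixture, with rational weights, of distributions of the form
$$v^0+\sum_{k\ge1}4^{-k}X_k,$$
where $v^0$ is a rational vector and the $X_k$ are i.i.d. and uniform over a finite list of rational vectors.

Such a value is the present value of a stream of i.i.d. dividends. Finite distributions and histograms on boxes, with rational data, are special cases. An algorithm receives the weights, vectors, and lists as input.

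We write $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$. We need three classical facts.

**Fact 2.2** [Minsky, 1967]. There is a fixed two-counter machine for which it is undecidable, given $n\ge1$, whether it halts when started in state $q_0$ with counters $(n-1,0)$. Each non-halting state $q$ acts on one counter in one of two ways:

- it increments the counter and moves to a state $q'$; or
- it moves to a state $q''$ if the counter is zero, and otherwise decrements it and moves to $q'$.

We may assume that the machine empties both counters before halting.

**Fact 2.3** (Hardy–Littlewood maximal inequality on the line). Let $E\subseteq\mathbb R$ be measurable. The union of all bounded intervals $I$ with $|I\cap E|>|I|/2$ has measure at most $4|E|$.

**Fact 2.4** [Bonami, 1970; see O'Donnell, 2014, Chapter 9]. Let $z$ be a sequence of independent uniform bits. Obtain $z'$ by resampling each bit independently, with a probability that is $1/2$ or $1$ depending on its position. For every measurable set $B$,
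$$\mathbb E_z\big[\Pr[z'\in B\mid z]^2\big]\le\Pr[z\in B]^{8/5}.$$

This is the $(5/4,2)$-hypercontractive inequality. It passes to infinite sequences by martingale convergence.

## 3 Uncomputability of optimal profit

### 3.1 General structure imposed by truthfulness

Two informal examples motivate our definitions.

**Example 3.1.** Suppose two items $i^+$ and $i^-$ must go to different buyers. Let $\alpha$ and $\beta$ be the amounts by which buyers 1 and 2 prefer $i^+$ to $i^-$. Buyer 1 takes $i^+$ when $\alpha$ exceeds a price difference $\pi$ in her menu. In principle, $\pi$ could depend on all of buyer 2's values. However, raising $\beta$ cannot take $i^+$ away from buyer 2. If $\alpha$ ranges over an interval, this makes $\pi$ essentially a monotone function $F_i(\beta)$ of $\beta$ alone.

**Example 3.2.** Price differences around a cycle of bundles sum to zero. If each step of the cycle is a swap as in Example 3.1, we obtain an equation $\sum_i\pm F_i(\beta_i)=0$. Its arguments are determined by buyer 2's values.

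**Definition 3.3.** A *test system* consists of *slots* $1,\dots,d$ and a finite set $\mathcal Q$ of *tests*. A test $Q$ has a self-similar random vector $\beta\in[0,1]^d$ of *queries* and an equation
$$\sum_{i=1}^d\sigma_{Q,i}\,\pi_i=t_Q,$$
where $t_Q$ is rational, $\sigma_{Q,i}\in\{-1,0,1\}$, and at least two coefficients are nonzero. A *perfect solution* is a list of non-decreasing functions $F_i:[0,1]\to[0,2]$ such that every equation holds almost surely with $\pi_i=F_i(\beta_i)$.

A seller can evade these equations in two inexpensive ways. He can give up on a few bids of buyer 2, which skips the corresponding queries. He can also give up on a small set $E_i$ of values of $\alpha$, which lets $\pi_i$ move freely within any interval contained in $E_i$. The next definition allows both.

**Definition 3.4.** A *$\delta$-solution* assigns to each slot $i$ a Borel set $E_i$ with $|E_i|\le\delta$ and a family of closed, possibly empty intervals $I_i(\beta)\subseteq[-1,3]$, whose endpoints are Borel functions of $\beta\in[0,1]$. We require that:

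1. $|I_i(\beta)\setminus E_i|=0$ for almost every $\beta$; and
2. every test *passes* with probability at least $1-\delta$, meaning that its equation can be satisfied by choosing $\pi_i\in I_i(\beta_i)$ for the slots that occur in it.

### 3.2 Main theorem

**Theorem 3.5.** *There are an integer $m$, rationals $R>\epsilon>0$, a self-similar distribution $\mathcal D_1$, and a computable sequence of self-similar distributions $\mathcal D_2^{(n)}$, all on $\mathbb R^m_{\ge0}$, with the following property. Let $\mathcal D^{(n)}=\mathcal D_1\times\mathcal D_2^{(n)}$.*

1. *If the machine of Fact 2.2 does not halt on input $n$, then $\mathrm{OPT}(\mathcal D^{(n)})\ge R$.*
2. *If it halts, then $\mathrm{OPT}(\mathcal D^{(n)})\le R-\epsilon$.*

*In particular, for some constant $\epsilon_0>0$, no algorithm approximates $\mathrm{OPT}$ within a factor of $1+\epsilon_0$.*

*Proof.* Combine the next two lemmas, which we prove in Sections 4 and 5. ∎

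**Lemma 3.6.** *There are a rational $\delta\in(0,1/100)$ and a computable sequence of test systems $\mathcal T_n$, all with the same slots and equations, such that:*

1. *if the machine does not halt on input $n$, then $\mathcal T_n$ has a perfect solution;*
2. *if it halts, then $\mathcal T_n$ has no $\delta$-solution.*

**Lemma 3.7.** *From a test system and a rational $\delta\in(0,1)$, one can compute $m$, rationals $R>\epsilon>0$, and self-similar distributions $\mathcal D_1,\mathcal D_2$ such that:*

1. *if the system has a perfect solution, then $\mathrm{OPT}(\mathcal D)\ge R$;*
2. *every truthful mechanism with profit greater than $R-\epsilon$ yields a $\delta$-solution.*

*Only $\mathcal D_2$ depends on the distributions of the queries.*

## 4 A test system for the halting problem

### 4.1 The intended solution

Let $z=(a,b)$ be a pair of infinite bit strings. Write $z_k=2a_k+b_k$ and $\langle z\rangle=\sum_{k\ge1}z_k4^{-k}$. When the bits are uniform, $\langle z\rangle$ is uniform on $[0,1]$. We identify $z$ with $\langle z\rangle$, fixing one expansion for the countably many numbers that have two. All queries below have bounded densities, so this choice affects only null events.

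Let $T(q,k,l)$ be the number of steps the machine takes to halt with empty counters, starting in state $q$ with counters $(k-1,l-1)$. It is $\infty$ if this never happens. Set $\lambda=4^{-7}$ and $\lambda^\infty=0$, and define
$$w_q(k,l)=\lambda^{k+l+2T(q,k,l)},\qquad G_q(z)=\sum_{k,l\ge1}w_q(k,l)\,a_kb_l,\qquad J(z)=\sum_{k\ge1}\lambda^kz_k.$$
The intended solution consists of the functions
$$F_0(z)=\langle z\rangle,\qquad F_1=F_0+J,\qquad F_q=F_1+G_q\quad\text{for each state }q.$$
We use $s$ to index all of them.

Let $\theta$ delete the first symbol of a string, and let $0a$ be $a$ with a zero prepended. Let $\Phi$ be the set of nine maps that send $z=(a,b)$ to
$$z,\quad\theta z,\quad\theta^7z,\quad(0a,b),\quad(\theta a,b),\quad(0\theta a,b),\quad(a,0b),\quad(a,\theta b),\quad(a,0\theta b).$$
For uniform $z$, each image has density at most 2.

We also need random neighbors of $z$. Draw a uniform string $a^0$. Independently for each $k$, let $(a^1_k,a^2_k)$ be $(a_k,a^0_k)$ or $(a_k^0,a_k)$ with equal probability. Define $b^0,b^1,b^2$ from $b$ in the same way, independently. Put $\chi_0=-1$ and $\chi_1=\chi_2=1$.

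**Lemma 4.1.** *Each $F_s$ has the following properties.*

1. *(Expansion.) It maps $[0,1]$ into $[0,2]$, and $F_s(\beta')-F_s(\beta)\ge\beta'-\beta$ whenever $\beta'>\beta$.*
2. *(Contraction.) It satisfies an identity*
$$F_s(z)=c_s(z_1,\dots,z_7)+\sum_j\gamma_jF_{s_j}(\phi_j(z))\tag{1}$$
*with at most nine terms in the sum, where $c_s$ is rational, $\gamma_j\in\{\pm\lambda,\pm\lambda^2,\pm\lambda^3\}$, and $\phi_j\in\Phi$. The identity can be read off from the machine's instructions.*
3. *(Self-correction.) It satisfies*
$$F_s(a,b)=\sum_{i,j\in\{0,1,2\}}\chi_i\chi_jF_s(a^i,b^j).\tag{2}$$

The proof is a direct calculation, given in Appendix A.

### 4.2 The tests

For each $s$, create $2\lambda^{-3}$ slots, called the *copies* of $s$. Let $d$ be the total number of slots. To write an equation with integer coefficients, we replace a term $\pm K\,F_s(z')$ by $K$ unused copies of $s$, each with query $z'$. Slots that do not occur in an equation repeat its first query.

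In the following tests, $z$ is uniform.

- **Copy tests.** For each $s$ and each copy other than the first, test that this copy and the first copy agree at $z$.
- **Contraction tests.** For each $s$, test (1) multiplied by $\lambda^{-3}$. To make the constant term fixed, split this into $4^7$ tests by conditioning on $z_1,\dots,z_7$.
- **Self-correction tests.** For each $s$, test (2).
- **Input test.** Let $z^{[ij]}$ be $z$ with $a_n$ set to $i$ and $b_1$ set to $j$. Test that
$$F_{q_0}(z^{[11]})-F_{q_0}(z^{[10]})-F_{q_0}(z^{[01]})+F_{q_0}(z^{[00]})=0.\tag{3}$$

These tests form $\mathcal T_n$. Only the queries of the input test depend on $n$.

The query distributions are self-similar. Indeed, condition on the random bits in the first $\max\{7,n\}$ positions. Each later position $k$ then adds $4^{-k}X_k$ to the query vector, where $X_k$ is a fixed rational-valued function of the bits in that position.

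The left side of (3) equals $w_{q_0}(n,1)$, which is zero exactly when the machine does not halt. With Lemma 4.1, this proves part 1 of Lemma 3.6.

### 4.3 Every approximate solution is mostly exact

Fix a rational $\kappa\in(0,1/100)$ with $900(19\kappa)^{8/5}\le\kappa/2$, and let $\delta=\kappa/(30d)$.

**Lemma 4.2.** *In any $\delta$-solution of $\mathcal T_n$, there is a set of $z$ of measure at least $1-\kappa$ on which $I_i(z)=\{F_s(z)\}$ for every $s$ and every copy $i$ of $s$.*

*Proof.* We first show that the slack at most points is no larger than the error already present. We then use contraction to shrink the error and self-correction to keep the exceptional set small.

*Step 1: slack is bounded by error.* Let $N_i$ be the union of intervals in Fact 2.3 for the set $E_i$. Call $z$ *typical* if, for every $s$ and every copy $i$ of $s$,

- $F_s(z)\notin N_i$;
- $|I_i(z)\setminus E_i|=0$; and
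- $I_i(z)$ meets the interval of the first copy of $s$ at $z$.

By expansion, $F_s^{-1}$ is 1-Lipschitz on the range of $F_s$, so $\Pr[F_s(z)\in N_i]\le4\delta$. Together with the copy tests, this shows that $z$ is atypical with probability at most $5d\delta$.

Fix a typical $z$ and a copy $i$ of $s$. Call the numbers $\pi-F_s(z)$ with $\pi\in I_i(z)$ the *errors* of this copy. Since $F_s(z)\notin N_i$, the interval $I_i(z)$ occupies at most half of the convex hull of $I_i(z)\cup\{F_s(z)\}$. Hence either $I_i(z)=\{F_s(z)\}$, or all its errors are nonzero, have the same sign, and lie within a factor of 2 of one another.

Every copy of $s$ shares an error with the first copy. So if $e_s(z)$ is the largest absolute error over all copies of $s$, then
$$\text{all errors of copies of $s$ at $z$ have one sign and magnitude in }[e_s(z)/8,\ e_s(z)].\tag{4}$$

Let $e(z)=\max_se_s(z)$ for typical $z$, and $e(z)=\infty$ otherwise. Define $p(h)=\Pr[e(z)>h]$. No error exceeds 3 in magnitude, so $p(3)\le5d\delta\le\kappa$.

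*Step 2: contraction.* Except with probability $6d\delta$, the point $z$ is typical and the contraction tests for all $s$ pass at $z$. Except with probability $18p(h)$, we have $e(\phi(z))\le h$ for all $\phi\in\Phi$.

Suppose both events occur, and subtract the exact identity from the equation that passes. On the left are $\lambda^{-3}$ errors of copies of $s$ at $z$. By (4), their sum has magnitude at least $\lambda^{-3}e_s(z)/8$. On the right are at most $9\lambda^{-2}$ errors, each of magnitude at most $h$. Thus $e_s(z)\le72\lambda h$ for every $s$, and
$$p(72\lambda h)\le18p(h)+6d\delta.\tag{5}$$

*Step 3: self-correction.* Run the self-correction tests for all $s$ with the same randomness. If $z$ is typical, all these tests pass, and $e(a^i,b^j)\le h$ for all nine pairs $(i,j)$, then (2) and (4) give $e(z)\le72h$.

So suppose $z$ is typical and $e(z)>72h$. Conditioned on $z$, one of ten events has probability at least $1/10$: either some test fails, or $e(a^i,b^j)>h$ for a particular pair $(i,j)$. By Markov's inequality, the first alternative holds on a set of $z$ of measure at most $10d\delta$. By Fact 2.4 and Markov's inequality, each of the other nine holds on a set of measure at most $100p(h)^{8/5}$. Therefore
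$$p(72h)\le900p(h)^{8/5}+15d\delta.\tag{6}$$

*Step 4: iteration.* Since $72^2\lambda<1/2$, inequalities (5) and (6) show that $p(h)\le\kappa$ implies
$$p(h/2)\le900(19\kappa)^{8/5}+\kappa/2\le\kappa.$$
Starting at $h=3$ and letting $h\to0$ gives $\Pr[e(z)>0]\le\kappa$. ∎

*Proof of Lemma 3.6, part 2.* Suppose a $\delta$-solution exists. Each of the four queries in (3) has density at most 4. So with probability at least $1-16\kappa-\delta>0$, the input test passes and all four intervals are the singletons given by Lemma 4.2. Then $w_{q_0}(n,1)=0$, so the machine does not halt. ∎

## 5 From test systems to auctions

We now prove Lemma 3.7. In the intended allocation, buyer 2 receives one item $u$ and buyer 1 receives all the others. We denote her bundle by $\overline u$.

### 5.1 The construction

**Choice items.** The set $O$ of *choice items* contains two items $i^+,i^-$ for each slot $i$, and one item $o_Q$ for each $Q\in\mathcal Q\cup\{\bot\}$. Here $\bot$ is an extra symbol.

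**Difference constraints.** Think of $r[u]$ as buyer 1's rebate for giving up $u$, and put $\pi_i(r)=r[i^+]-r[i^-]$. Suppose the equation of test $Q$ involves slots $i_1,\dots,i_k$. Let $(u_j,u_j')$ be $(i_j^+,i_j^-)$ if the coefficient of $i_j$ is $+1$, and $(i_j^-,i_j^+)$ otherwise. The *constraints of $Q$* are
$$0\le\pi_i(r)\le2\ \ (i\le d),\qquad r[u'_{j+1}]=r[u_j]\ \ (j<k),\qquad r[u_k]-r[u_1']=t_Q.$$
We write them as a list of inequalities of the form $r[u]-r[u']\ge t$.

By telescoping, the constraints imply that $\pi(r)$ satisfies the equation of $Q$. Conversely, every $\pi\in[0,2]^d$ that satisfies the equation equals $\pi(r)$ for some $r$ that satisfies the constraints and has $\|r\|_\infty\le2d$. To find it, start the chain at $r[u_1']=0$ and set $r[i^-]=0$ in unused slots.

Fix an integer $C$ with $C/4\ge\max\{3,2d,\max_Q|t_Q|\}$.

**Classes and keys.** Buyer $j$ belongs to one of $n_j$ equally likely *classes*, listed below. For each class $P$ of buyer 1 there is one more item, $\mathrm{key}_P$, so $m=|O|+n_1$. Set
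$$\rho=n_2(|O|+1)+1,\qquad A=n_2(2\rho+1)+1,\qquad H=A+2\rho,$$
$$\epsilon=\frac{\delta}{36n_1n_2},\qquad\eta=\frac{\epsilon}{3mC}.$$

**Buyer 1.** In class $P$, she values $\mathrm{key}_P$ at 1, every other key at $H$, and each $u\in O$ at $1+\eta x[u]$. Each class also has a *list* $L_P\subseteq O$. The offset $x[u]$ is $C$ unless stated otherwise.

- There is a class for each slot $i$, with list $\{i^+,i^-\}$. The *probe* $\alpha$ is the valuation with $x[i^+]=\alpha$ and $x[i^-]=0$. The class consists of three equally likely parts:
  - a probe with $\alpha$ uniform on $[-1,3]$;
  - the *low anchor*, which is probe $-1$ with the value of every item other than $i^+$, keys included, lowered by $\eta/2$;
  - the *high anchor*, which is probe $3$ with the value of every item other than $i^-$, keys included, lowered by $\eta/2$.
- There is a class for each test $Q$ and each of its constraints $r[u]-r[u']\ge t$. It consists of one valuation, called a *pin*, with $x[u]=t$, $x[u']=0$, and $x[o_{Q'}]=-C$ for all $Q'\ne Q$. Its list is $\{u\}\cup\{o_{Q'}:Q'\ne Q\}$.

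**Buyer 2.** For $Q\in\mathcal Q\cup\{\bot\}$, let $L_Q$ consist of $o_Q$ and all the items $i^\pm$. Values not mentioned are zero.

- There is a class for each test $Q$. Buyer 2 draws its queries $\beta$. He values each $i^+$ at $2+\eta\beta_i$ and the other items of $L_Q$ at 2.
- The *floor*, which is class $\bot$, values each item of $L_\bot$ at $2-\eta$.
- The *scout* values each key at $A$.
- There is a *guard* for each $u\in O$. He values $u$ at $2+2\rho$, the other choice items at $2+\rho$, and each $\mathrm{key}_P$ at $A+g(u,P)$, where
$$g(u,P)=\begin{cases}2\rho&\text{if }u\in L_P,\\ \rho&\text{otherwise.}\end{cases}$$

We call the test classes and the floor *ordinary*. Both distributions are self-similar, and only $\mathcal D_2$ depends on the query distributions.

The scout and guards enforce buyer 1's list. The seller wants to sell $\mathrm{key}_P$ to the scout, which leaves guard $u$ a utility of $g(u,P)$. Offering single items of $L_P$ at a price near 2 then costs almost nothing further. Selling any other nonempty set of choice items to an ordinary buyer raises some guard's utility substantially.

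**The benchmark.** *Nominal* values are those obtained by setting $\eta=0$. They are integers, and each differs from the true value by at most $C\eta$. Let $V=(n_1-1)H+1+|O|$ be buyer 1's nominal value for all items, and let $B=A+|O|(2+\rho)+\rho$. Assign each class of buyer 2 a *target*:
$$V+1\ \text{ (ordinary)},\qquad V-1+A\ \text{ (scout)},\qquad(n_1-1)H+B\ \text{ (guard)}.$$
Let $R^*$ be the average of the $n_2$ targets, and let $R=R^*-\epsilon$.

**Lemma 5.1.** *If the system has a perfect solution, then some truthful mechanism has profit at least $R$.*

The mechanism sets $\pi_i=F_i(\beta_i)$ in buyer 1's menu and uses the inverse of $F_i$ in buyer 2's menu. The details are in Appendix B. This is part 1 of Lemma 3.7, and the next two lemmas prove part 2.

### 5.2 High profit forces the intended allocations

Suppose buyer 1 is in class $P$ and buyer 2 is in an ordinary class $Q$. Their valuations *succeed* if the allocation is $(\overline u,\{u\})$ for some $u\in L_P\cap L_Q$. Otherwise they *fail*.

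**Lemma 5.2.** *Every truthful mechanism $M$ satisfies $\mathrm{profit}_{\mathcal D}(M)\le R^*+\epsilon-\Pr[\text{failure}]$.*

*Proof.* Fix a valuation of buyer 1, in class $P$. Her utility is non-negative, and true welfare exceeds nominal welfare by at most $mC\eta\le\epsilon$. So profit is at most $\epsilon$ plus nominal welfare minus buyer 2's utility.

Define the *excess* of a class of buyer 2 as its expected nominal welfare, minus its expected utility, minus its target. Let $\Delta$ be the sum of the excesses. It suffices to show that $\Delta\le-n_2\Pr[\text{failure}\mid v_1]$.

Giving each item to the buyer with the higher nominal value bounds nominal welfare. It exceeds the target by at most $|O|$ for an ordinary class, by at most 0 for the scout, and by at most $g(u,P)$ for guard $u$.

*Case 1: the scout does not receive $\mathrm{key}_P$.* His nominal welfare is at most $V$. Hence $\Delta\le-(A-1)+2\rho n_2=-n_2$.

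In the remaining cases the scout receives $\mathrm{key}_P$. Guard $u$ values every item at least as much as the scout does, so by imitating him he obtains utility at least $g(u,P)$. The scout and all guards therefore have non-positive excess.

*Case 2: some ordinary valuation receives at least two choice items, or a choice item outside $L_P$.* Let $u$ be one of the two items, or the item outside $L_P$. Guard $u$ values every item at least as much as this ordinary valuation does. By imitating it he obtains at least $3\rho-2\eta$ in the first situation and $2\rho-\eta$ in the second. Either way he obtains at least $g(u,P)+\rho-1$. Hence $\Delta\le-(\rho-1)+n_2|O|=-n_2$.

*Case 3: every ordinary valuation receives at most one choice item, and only from $L_P$.* Nominal welfare is $V+1$ on success and at most $V$ on failure. The excess of each ordinary class is thus at most minus its failure probability. Summing over classes proves the claim. ∎

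### 5.3 Extracting a solution

A small failure probability is not enough on its own. We need to compare $\alpha$ with $\pi_i$ when they are arbitrarily close, and such pairs of bids have vanishing probability. The anchors and the floor ensure that failures cannot be confined to those pairs.

**Lemma 5.3.** *A truthful mechanism with profit greater than $R-\epsilon$ yields a $\delta$-solution. For each slot $i$, let $\pi_i(v_2)$ be the payment of its high anchor minus the payment of its low anchor, against the bid $v_2$, divided by $\eta$. In each test class, with probability at least $1-\delta$, we have $\pi_i(v_2)\in I_i(\beta_i)$ for all $i$.*

*Proof.* By Lemma 5.2, $\Pr[\text{failure}]<3\epsilon$. Call a valuation $v_2$ in a test class *good* if it succeeds against every pin and every anchor. Let $X_i$ be the set of $\alpha\in[-1,3]$ for which probe $\alpha$ of slot $i$ succeeds against the floor, and let $E_i=[-1,3]\setminus X_i$.

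Each pin, each anchor, and each family of probes has probability at least $1/(3n_1)$. So within each test class, $v_2$ is good with probability at least $1-9n_1n_2\epsilon\ge1-\delta$. Likewise, $|E_i|\le36n_1n_2\epsilon=\delta$.

*Step 1: the equation holds.* Fix a good $v_2$ in class $Q$. The pin for a constraint $r[u]-r[u']\ge t$ of $Q$ receives $\overline u$, since $u$ is the only item in both lists. Applied to the constraints $0\le\pi_i\le2$, this shows that every bundle $\overline{i^\pm}$ is on buyer 1's menu. Write the price of $\overline u$ as $-\eta r[u]$.

Among these bundles, buyer 1 ranks $\overline u$ by $r[u]-x[u]$. The pins' choices therefore show that $r$ satisfies all constraints of $Q$. Hence $\pi(r)$ lies in $[0,2]^d$ and satisfies the equation of $Q$.

Since $0\le\pi_i(r)\le2$, the low anchor strictly prefers $\overline{i^+}$ to $\overline{i^-}$, and the high anchor has the opposite strict preference. Both succeed, so they receive $\overline{i^+}$ and $\overline{i^-}$, respectively. Thus $\pi_i(r)=\pi_i(v_2)$.

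*Step 2: every probe $\alpha\in X_i$ succeeds against every good $v_2$.* Let $S$ be the probe's bundle.

Suppose $i^+\notin S$. The low anchor weakly prefers $\overline{i^+}$ to $S$, and the probe values every item of $\overline{i^+}$ strictly more than that anchor does. So $S$ cannot be a proper subset of $\overline{i^+}$, and $S=\overline{i^+}$.

Suppose $i^+\in S$. The high anchor weakly prefers $\overline{i^-}$ to $S$. The probe agrees with that anchor on $i^-$ and has strictly higher values on all items outside $\{i^+,i^-\}$. So $S$ omits none of those items, and $S\supseteq\overline{i^-}$.

Finally, against this probe the floor receives some $\{u\}$ with $u\in\{i^+,i^-\}$. The valuation $v_2$ values $u$ strictly more than the floor does, so it cannot receive the empty bundle. The two bundles are disjoint, so the allocation is $(\overline{i^+},\{i^+\})$ or $(\overline{i^-},\{i^-\})$.

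*Step 3: the intervals.* For $\alpha\in X_i$, consider buyer 2's menu against probe $\alpha$. Let $\eta\tau_i(\alpha)$ be the price of $\{i^+\}$ minus the price of $\{i^-\}$, where an unattainable bundle has price $+\infty$. At least one of the two prices is finite.

If a good $v_2$ receives $i^+$, then $\beta_i\ge\tau_i(\alpha)$ and $\alpha\le\pi_i(v_2)$. If it receives $i^-$, then $\beta_i\le\tau_i(\alpha)$ and $\alpha\ge\pi_i(v_2)$. By Step 2, it follows that $\pi_i(v_2)\in I_i(\beta_i)$, where
$$I_i(\beta)=\Big[\sup\big(\{-1\}\cup\{\alpha\in X_i:\tau_i(\alpha)<\beta\}\big),\ \ \inf\big(\{3\}\cup\{\alpha\in X_i:\tau_i(\alpha)>\beta\}\big)\Big].$$
So each test passes whenever $v_2$ is good. The endpoints are monotone in $\beta$, and hence Borel.

Any $\alpha\in X_i$ in the interior of $I_i(\beta)$ has $\tau_i(\alpha)=\beta$. The sets $X_i\cap\operatorname{int}I_i(\beta)$ are therefore disjoint for distinct $\beta$, and all but countably many of them are null. This gives $|I_i(\beta)\setminus E_i|=0$ for almost every $\beta$. ∎

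## 6 Consequences for sample-based mechanism design

Structural risk minimization searches ever larger classes and reports average profit minus a generalization bound. With high probability, all of its reports are lower bounds on $\mathrm{OPT}$. No procedure of this kind converges on every input.

**Corollary 6.1.** *Consider a randomized algorithm that receives a self-similar $\mathcal D$, may run forever, and prints rational numbers. Suppose that on every input, with probability at least $2/3$, everything it prints is at most $\mathrm{OPT}(\mathcal D)$. Then for infinitely many $n$, with probability at least $2/3$, everything it prints on input $\mathcal D^{(n)}$ is at most $\mathrm{OPT}(\mathcal D^{(n)})-\epsilon$.*

*Proof.* Let $W$ be the set of $n$ for which the algorithm prints a number greater than $R-\epsilon$ with probability more than $1/3$. By enumerating finite sequences of coin flips, we see that $W$ is recursively enumerable. By Theorem 3.5, it contains only non-halting inputs. The non-halting inputs are not recursively enumerable, so infinitely many of them lie outside $W$. On these inputs $\mathrm{OPT}\ge R$. ∎

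Such an algorithm can generate its own samples to any precision, so access to samples does not help it.

The next consequence does not depend on any limit on computation.

**Corollary 6.2.** *There is a self-similar $\mathcal D=\mathcal D_1\times\mathcal D_2$ on which every truthful mechanism with semi-algebraic payments has profit at most $\mathrm{OPT}(\mathcal D)-\epsilon$. The number of pieces, their degrees, and their real coefficients are unrestricted.*

*Proof.* Take $\mathcal D^{(n)}$ for a non-halting $n$, and suppose such a mechanism has profit greater than $R-\epsilon$. In the class of a copy test, all queries equal a single uniform $\beta$, so $v_2$ is an affine function of $\beta$. Let $i$ be a slot whose intended function is $F_1$. Then $f(\beta)=\pi_i(v_2)-\beta$ is semi-algebraic. By Lemmas 4.2 and 5.3, $f=J$ on a set of measure at least $1-\kappa-\delta>0$.

Outside a finite set, $[0,1]$ splits into finitely many intervals on each of which $f$ is either constant or continuously differentiable with nonzero derivative [van den Dries, 1998]. On one of these intervals, $f=J$ on a set of positive measure. But $J$ is strictly increasing (Appendix A), which excludes the constant case. Its range is also null, because for each $k$ it is covered by $4^k$ intervals of length $\lambda^k$. This excludes the other case. ∎

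Some constant-factor approximation is computable, so Theorem 3.5 cannot be extended to all constant factors.

**Proposition 6.3.** *For one buyer with a self-similar distribution, optimal deterministic profit is computable to any accuracy. For two independent buyers, $\mathrm{OPT}$ is computable within any factor greater than 2.*

The proof is in Appendix C.

## 7 Comparison of our results to prior research

Balcan et al. [2017] compare a learned mechanism with the best one in its class. Their deterministic classes have semi-algebraic payments under standard tie-breaking rules. Corollary 6.2 shows that no enlargement of these classes within the deterministic semi-algebraic mechanisms closes the remaining gap. Our buyers are independent of each other, with values correlated across items. This is the setting that Balcan et al. single out at the end of their paper.

Earlier hardness results concern running time on finite type spaces. There, one can enumerate the allocation rules and solve a linear program for the payments. The result extends to all bids by the method of Dobzinski et al. [2011], which we use in Appendix B. Lundy and Fu [2020] study the limits of extending mechanisms from discrete type spaces. Theorem 3.5 implies that no computable discretization preserves the deterministic optimum to arbitrary accuracy.

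For randomized Bayesian truthful mechanisms, discretization does work. Truncating the series in Definition 2.1 moves all values by a known small amount. The $\epsilon$-BIC-to-BIC reduction bounds the resulting change in optimal profit [Daskalakis and Weinberg, 2012; Rubinstein and Weinberg, 2015], and the finite problem is a linear program. Gonczarowski and Weinberg [2018] also discretize, but with several buyers and several items their mechanisms are only approximately truthful.

Jiang et al. [2026] compute upper bounds on dominant-strategy profit in order to certify that learned auctions are nearly optimal. For the deterministic optimum, our theorem shows that computable upper and lower bounds cannot always be brought together.

## 8 Conclusion

We proved that the optimal profit of a deterministic truthful auction cannot be approximated arbitrarily well by any algorithm, even for two independent additive buyers and a fixed number of items. We also proved that semi-algebraic auctions do not approach this optimum.

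Our constants are poor: $m$ is very large and $\epsilon_0$ is very small. The best computable approximation ratio lies between $1+\epsilon_0$ and 2, and we do not know its value. The proof also relies on determinism, and on a distribution for buyer 2 that is singular and correlated across items. It says nothing about mechanisms that are truthful only in expectation. Does the deterministic optimum become computable when all item values are independent, or when the distributions are histograms?

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Mechanism design via machine learning. *FOCS*, 2005.
- M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms. arXiv:1705.00243, 2017.
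- M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- X. Chen, G. Matikas, D. Paparas, and M. Yannakakis. On the complexity of simple and optimal deterministic mechanisms for an additive buyer. *SODA*, 2018.
- G. Christodoulou, E. Koutsoupias, and A. Vidali. A characterization of 2-player mechanisms for scheduling. *ESA*, 2008.
- V. Conitzer and T. Sandholm. Complexity of mechanism design. *UAI*, 2002.
- V. Conitzer and T. Sandholm. Self-interested automated mechanism design and implications for optimal combinatorial auctions. *EC*, 2004.
- C. Daskalakis, A. Deckelbaum, and C. Tzamos. The complexity of optimal mechanism design. *SODA*, 2014.
- C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.
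- I. Dinur and K. Golubev. Direct sum testing: The general case. *RANDOM*, 2019.
- S. Dobzinski, H. Fu, and R. Kleinberg. Optimal auctions with correlated bidders are easy. *STOC*, 2011.
- S. Dobzinski and M. Sundararajan. On characterizations of truthful mechanisms for combinatorial auctions and scheduling. *EC*, 2008.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. *WINE*, 2014.
- P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, and S. Ravindranath. Optimal auctions through deep learning. *ICML*, 2019.
- Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. *FOCS*, 2018.
- Y. Jiang, D. Parkes, and T. Wang. Duality for optimal multi-item, multi-bidder auction design: Revenue certificates through deep learning. arXiv:2606.10112, 2026.
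- R. Lavi, A. Mu'alem, and N. Nisan. Towards a characterization of truthful combinatorial auctions. *FOCS*, 2003.
- B. Liu, Z. Liu, and Z. Wang. Optimal multi-item auctions with i.i.d. values. arXiv:2610.11051, 2026.
- T. Lundy and H. Fu. Limitations of incentive compatibility on discrete type spaces. arXiv:2002.01046, 2020.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- J. Morgenstern and T. Roughgarden. Learning simple auctions. *COLT*, 2016.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- C. Papadimitriou and G. Pierrakos. On optimal single-item auctions. *STOC*, 2011.
- K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.
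- A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*, 2015.
- T. Sandholm and A. Likhodedov. Automated design of revenue-maximizing combinatorial auctions. *Operations Research*, 2015.
- T. Wang, Y. Jiang, and D. Parkes. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. *EC*, 2024.

## A Proofs from Section 4

*Proof of Lemma 4.1.*

**Expansion.** All terms are non-negative and $J+G_q<1$, so the range lies in $[0,2]$. Suppose $z$ and $z'$ first differ in position $k$, with $z_k<z'_k$. Then
$$J(z')-J(z)\ge\lambda^k\Big(1-\frac{3\lambda}{1-\lambda}\Big)>\frac{2\lambda^{k+1}}{(1-\lambda)^2}\ge|G_q(z')-G_q(z)|.$$
The last inequality holds because only terms with an index at least $k$ change. So $J$ and $J+G_q$ are strictly increasing, and adding $F_0$ gives the claim.

**Contraction.** First,
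$$F_0(z)=\sum_{k\le7}z_k4^{-k}+\lambda F_0(\theta^7z),\qquad J(z)=\lambda z_1+\lambda J(\theta z).$$
For the halting state, $G_q(z)=\lambda^2a_1b_1$, which depends only on $z_1$.

If $q$ increments the first counter, then $w_q(k,l)=\lambda w_{q'}(k+1,l)$. Hence
$$G_q(a,b)=\lambda G_{q'}(0a,b).$$

If $q$ tests the first counter, then $w_q(1,l)=\lambda^2w_{q''}(1,l)$, and $w_q(k,l)=\lambda^3w_{q'}(k-1,l)$ for $k\ge2$. Hence
$$G_q(a,b)=\lambda^3G_{q'}(\theta a,b)+\lambda^2G_{q''}(a,b)-\lambda^2G_{q''}(0\theta a,b).$$

The second counter is symmetric. Add the identities for the summands of $F_s$. On the right, substitute $J=F_1-F_0$ and $G_q=F_q-F_1$ for every state that appears. This gives (1) with at most $1+2+6$ terms.

**Self-correction.** For fixed $b$, the function $F_s$ is affine in the coordinates of $a$, and vice versa. As integer sequences, $a=\sum_i\chi_ia^i$ and $b=\sum_j\chi_jb^j$. Since $\sum_i\chi_i=1$, identity (2) follows. ∎

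## B Proofs from Section 5

*Proof of Lemma 5.1.* Let $(F_i)$ be a perfect solution. Call a bid *recognized* if it is one of the valuations described in Section 5.1 and, in the case of a test class, its equation holds with $\pi_i=F_i(\beta_i)$. Truthful bids are recognized almost surely. A recognized bid determines its class.

Every menu contains the empty bundle at price zero. If a buyer's bid is unrecognized, the *other* buyer's menu contains nothing else. In that case at most one buyer receives items, so the allocation is feasible under any fixed tie-breaking order. It remains to define the menus against recognized bids, and to check that two recognized bidders have disjoint utility-maximizing bundles. The mechanism assigns those bundles, so it is truthful on the entire domain.

**Buyer 1's menu.** Let $\Gamma=2mC$.

- Against an ordinary bid in class $Q$, take the vector $r$ constructed in Section 5.1 with $\pi_i(r)=F_i(\beta_i)$, and set $r[o_Q]=0$. For the floor, take $\beta=0$ and treat all slots as unused. Offer each $\overline u$ with $u\in L_Q$ at price $V-1-\eta(\Gamma+r[u])$.
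- Against the scout, offer each bundle that omits only one key, at price $V-1-\eta\Gamma$.
- Against a guard, offer each set of $n_1-1$ keys at price $(n_1-1)H-\eta\Gamma$.

The discount $\eta\Gamma$ makes her utility non-negative for each bundle assigned below.

**Buyer 2's menu.** Against a bid in class $P$, offer $\{\mathrm{key}_P\}$ at price $A$ and $O\cup\{\mathrm{key}_P\}$ at price $B-2\eta$. Also offer the following single items, where $\tau_i(\alpha)=\sup(\{0\}\cup\{\beta:F_i(\beta)\le\alpha\})$.

| Buyer 1's bid | Single items offered |
|---|---|
| Probe $\alpha$ of slot $i$ | $i^+$ at $2-2\eta+\eta\tau_i(\alpha)$, and $i^-$ at $2-2\eta$ |
| Low anchor of slot $i$ | $i^+$ at $2-2\eta$ |
| High anchor of slot $i$ | $i^-$ at $2-2\eta$ |
| Pin for $r[u]-r[u']\ge t$ in test $Q$ | $u$ at $2-\eta$, and each $o_{Q'}$ with $Q'\ne Q$ at $2-2\eta$ |

**The scout and guards.** The scout's best option is $\{\mathrm{key}_P\}$, and buyer 1's is its complement.

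Guard $u$ obtains $g(u,P)+2\eta$ from $O\cup\{\mathrm{key}_P\}$. He obtains no more from the key alone, or from a single choice item, since each one offered lies in $L_P$. Buyer 1's best option is the set of remaining keys.

**Ordinary classes.** Buyer 2 obtains non-negative utility from each offered item in $L_Q$, and negative utility from the other nonempty options. Buyer 1 gives up an item $u\in L_Q$ that maximizes $r[u]-x[u]$. Since $\|r\|_\infty\le C/4$, she never gives up an item with offset $C$, or $C-1/2$ in the case of an anchor. The two buyers agree in each case:

- For a probe with $F_i(\beta_i)\le\alpha$, we have $\beta_i\le\tau_i(\alpha)$, so $u=i^-$ is optimal for both. If $F_i(\beta_i)>\alpha$, we have $\beta_i\ge\tau_i(\alpha)$, so $u=i^+$ is optimal for both.
- Since $0\le\pi_i(r)\le2$, the low anchor gives up $i^+$ and the high anchor gives up $i^-$. In each case this is the only single choice item offered to buyer 2.
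- Against its own test, a pin is willing to give up $u$, because $r[u]-t\ge r[u']$. This is the only offered item in $L_Q$.
- Against any other ordinary class $Q'$, a pin gives up $o_{Q'}$. Buyer 2 weakly prefers $o_{Q'}$ to $u$, because it is cheaper by $\eta$ and worth at most $\eta$ less.

For every recognized pair, the total payment is at least the target minus $\eta(\Gamma+C/4+2)$. This shortfall is at most $3mC\eta=\epsilon$, so the profit is at least $R^*-\epsilon=R$. ∎

## C Proofs from Section 6

*Proof of Proposition 6.3.* We use the standard discounting argument [see Balcan et al., 2005]. Suppose two single-buyer distributions can be coupled so that their values for every bundle differ by at most $\xi<1$. Take any menu that includes the empty bundle at price zero, and multiply its prices by $1-\sqrt\xi$.

Suppose one valuation chose an option with price $p$, and the coupled valuation now chooses an option whose original price was $p'$. Adding their two incentive constraints gives $p'\ge p-2\sqrt\xi$. So the two optimal profits differ by $O(\sqrt\xi)$, with a constant that is computable from a bound on the values.

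Truncating the series in Definition 2.1 gives such a coupling, for any desired $\xi$, with a finitely supported distribution. We round any negative values up to zero. The optimum for this distribution can be found by enumerating allocation rules and solving linear programs. Hence the optimal profit $R_j$ from buyer $j$ alone is computable to any accuracy.

Selling only to one buyer shows that $\mathrm{OPT}\ge\max\{R_1,R_2\}$. Conversely, fixing the other bid turns a truthful mechanism into a single-buyer mechanism for buyer $j$. By independence, it collects at most $R_j$ from that buyer in expectation. Thus $\mathrm{OPT}\le R_1+R_2\le2\max\{R_1,R_2\}$.

Finally, $\max\{R_1,R_2\}$ is zero only when all values are almost surely zero, which can be read from the input. Otherwise, sufficiently small additive error gives any desired relative error. ∎
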